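# A Direct Proof of Strong Duality for Generalized Augmented Lagrangian Functions

Claude

*Autonomous unpublished manuscript*

Gonen and Avriel proved that a nonconvex equality constrained program has no duality gap when it satisfies a boundedness condition, is stable of degree 0, and is dualized by a multiplier function from a certain axiomatically defined class. A two-paragraph proof of this theorem is given, starting from the definitions. The multiplier function need only vanish at the origin, be isotone, and satisfy one uniform growth condition. For functions that vanish at the origin and are isotone in the absolute values of the constraints, the growth condition is shown to be necessary if the conclusion is to hold for all such programs. Examples follow, one of which shows that an intermediate formula in the original proof needs an additional hypothesis.

## 1. INTRODUCTION

Given a set $S\subset\mathbb R^n$ and arbitrary functions $f:S\to\mathbb R$ and $g:S\to\mathbb R^m$, consider the program

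$$
\text{(P)}\qquad V_P=\inf\{f(x):x\in S,\ g(x)=0\}. \tag{1.1}
$$

Put $T=\mathbb R^m_+\times\mathbb R_+$. An *augmented multiplier function* $\varphi:\mathbb R^m\times T\to\mathbb R$ determines the Lagrangian and the dual function

$$
L(x,y,r)=f(x)+\varphi(g(x),y,r),\qquad H(y,r)=\inf_{x\in S}L(x,y,r), \tag{1.2}
$$

and with them the dual program

$$
\text{(D)}\qquad V_D=\sup_{(y,r)\in T}H(y,r). \tag{1.3}
$$

The main theorem of Gonen and Avriel [6, Theorem 4] states that $V_P=V_D$ if $\varphi$ satisfies their assumptions A.1, A.3, A.4 and A.5, and (P) satisfies the boundedness condition and is stable of degree 0. These terms are recalled in Section 2. Our aim is a proof that needs no auxiliary results.

The theorem descends from Rockafellar [7], who treated quadratic augmentation and identified the dual value with the lower limit of the perturbation function at the origin. Balder [1] and Dolecki and Kurcyusz [3] approached nonconvex duality through generalized conjugacy and convexity, as did Burachik, Iusem and Melo [2] later. Rubinov, Huang and Yang [8] characterized the absence of a gap by lower semicontinuity of the perturbation function; see [5, Theorem 2] for a statement concerning penalties linear in $r$. Zhou and Yang [10] used augmenting functions with a valley at zero. Closest to the present setting are Wang, Yang and Yang [9] and Dolgopolik [4], who, like Gonen and Avriel, impose conditions on the increment of a nonlinear augmenting term with respect to $r$. Dolgopolik derives his zero gap criterion from a formula for the dual value, with axioms on the behavior of that term along sequences. He also observes that one inequality of the formula gives sufficiency.

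The idea used below, that stability controls nearly feasible points while the penalty controls the others, is classical. It is found in [7] and in [6, (2.50)–(2.57)], and no novelty is claimed for it. The simplification is that this estimate becomes the whole proof when it is applied directly to $L$ at a fixed level $c<V_P$. We produce one pair $(y,r)$ and check that $L(x,y,r)\ge c$ for every $x$. This requires no representation of $H$ by the perturbation function, no formula for the dual value, no limit in $r$, no sequence of approximate minimizers, and no conjugacy. In particular, it replaces Lemmas 3, 4, 6, 7 and 8, Corollary 2, and Theorems 2 and 3 of [6] in the derivation of strong duality. Assumption A.5 and three of the four parts of A.4 are not used.

## 2. STRONG DUALITY

Vector inequalities are componentwise, $|u|=(|u_1|,\dots,|u_m|)$, $\|u\|$ is the Euclidean norm, and $\inf\emptyset=+\infty$. As in [6], fix a map $\lambda:\mathbb R^m\to\mathbb R^m_+$ with $\lambda(0)=0$ and with $\lambda(u)\le\lambda(v)$ whenever $|u|\le|v|$. The *perturbation function* of (P) is

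$$
W(u)=\inf\{f(x):x\in S,\ \lambda(g(x))\le\lambda(u)\}. \tag{2.1}
$$

The first two assumptions on $\varphi$ keep their labels from [6].

**ASSUMPTION A.1.** $\varphi(0,y,r)=0$ for all $(y,r)\in T$.

**ASSUMPTION A.3** (Isotonicity). If $\lambda(u)\ge\lambda(v)$, then $\varphi(u,y,r)\ge\varphi(v,y,r)$ for all $(y,r)\in T$.

**ASSUMPTION U** (Uniform growth). Given $s\ge0$, $\varepsilon>0$ and $K\in\mathbb R$, there is a pair $(y,r)\in T$ such that

$$
\varphi(u,y,r)\ge\varphi(u,0,s)+K\qquad\text{whenever }\|u\|\ge\varepsilon. \tag{2.2}
$$

Part (A.4.3) of assumption A.4 in [6] requires that, for each $s$ and $\varepsilon$, a suitable $r$ makes $\varphi(u,0,r)-\varphi(u,0,s)$ exceed any prescribed positive constant throughout $\|u\|\ge\varepsilon$. It therefore implies U, with $y=0$.

The remaining hypotheses of [6] are listed only for comparison. The other parts of A.4 ask that $\varphi(u,0,r)$ be nondecreasing in $r$ and tend to $+\infty$ with $r$ for $u\neq0$, and that it be nonnegative near $u=0$. Assumption A.5 asks for a real function $\Psi\ge0$ with $\Psi(a,t)\to0$ as $t\to+\infty$ and $\varphi(u,y,r)-\varphi(u,z,s)\ge-\Psi(y-z,r-s)$ for $r>s$.

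The two conditions on the program are those of [6].

**DEFINITION 1.** The *boundedness condition* holds if there are $s\ge0$ and $b\in\mathbb R$ with $L(x,0,s)\ge b$ for all $x\in S$.

**DEFINITION 2.** Program (P) is *stable of degree 0* if, on some neighborhood of the origin, $W\ge\theta$ for a continuous real function $\theta$ with $\theta(0)=W(0)$.

Since (A.4.3) implies U, the following result contains [6, Theorem 4].

**THEOREM 1** (Strong duality theorem). *Let $\varphi$ satisfy A.1, A.3 and U. Then $V_P=V_D$ for every program (P) that satisfies the boundedness condition and is stable of degree 0.*

**Proof.** Since $\lambda(u)\ge\lambda(0)$, A.1 and A.3 give $\varphi\ge0$. They also give $\varphi(u,\cdot,\cdot)\equiv0$ when $\lambda(u)=0$, which U permits only for $u=0$; hence $W(0)=V_P$. At every feasible $x$ we have $L(x,y,r)=f(x)$ by A.1, so $V_D\le V_P$.

Let $c<V_P$. By stability there is an $\varepsilon>0$ such that

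$$
W(u)>c\qquad\text{whenever }\|u\|<\varepsilon. \tag{2.3}
$$

Take $s,b$ from Definition 1 and $(y,r)$ from U with $K=c-b$. Let $x\in S$. If $f(x)\ge c$, then $L(x,y,r)\ge c$ because $\varphi\ge0$. If $f(x)<c$, then $W(g(x))\le f(x)<c$ by (2.1), so $\|g(x)\|\ge\varepsilon$ and

$$
L(x,y,r)\ge L(x,0,s)+c-b\ge c. \tag{2.4}
$$

Thus $V_D\ge H(y,r)\ge c$. As $c<V_P$ was arbitrary, $V_D=V_P$. ∎

The two results that follow are complements and play no part in the proof above. The first shows that U cannot be weakened when $\lambda(u)=|u|$, the choice made in the examples of [6].

**THEOREM 2.** *Let $\lambda(u)=|u|$, and let $\varphi$ satisfy A.1 and A.3. Then U holds if and only if $V_P=V_D$ for every program (P) with $m$ constraints that satisfies the boundedness condition and is stable of degree 0.*

**Proof.** One implication is Theorem 1. For the other, let $s,\varepsilon,K$ be given. Take

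$$
S=\{0\}\cup\{x\in\mathbb R^m:\|x\|\ge\varepsilon\},\qquad g(x)=x,
$$

and define

$$
f(0)=0,\qquad f(x)=-\varphi(x,0,s)-K-1\quad\text{for }\|x\|\ge\varepsilon. \tag{2.5}
$$

The function $L(\cdot,0,s)$ takes only the values $0$ and $-K-1$, so the boundedness condition holds. If $\|u\|<\varepsilon$, the only $x\in S$ with $|x|\le|u|$ is $0$. Hence $W=0$ near the origin, and the program is stable of degree 0.

By hypothesis $V_D=V_P=0$, so $H(y,r)\ge-1$ for some $(y,r)\in T$. For $\|x\|\ge\varepsilon$, the inequality $L(x,y,r)\ge-1$ is exactly (2.2) with $u=x$. ∎

The second complement concerns programs that need not be stable. Put

$$
w=\liminf_{u\to0}W(u)=\sup_{\varepsilon>0}\ \inf_{\|u\|<\varepsilon}W(u). \tag{2.6}
$$

Whether $u=0$ is included here is immaterial, because $W(u)\le W(0)$ for all $u$. Theorem 2 of [6], modeled on [7], asserts that $V_D=w$. Example 3 below shows that this can fail under the hypotheses stated there. It does hold when $\varphi$ is continuous at $u=0$.

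**THEOREM 3.** *Let $\varphi$ satisfy A.1, A.3 and U, and let (P) satisfy the boundedness condition. Then $w\le V_D\le V_P=W(0)$. If, in addition, $\varphi(\cdot,y,r)$ is continuous at $0$ for every $(y,r)\in T$, then $V_D=w$.*

**Proof.** In the proof of Theorem 1, stability served only to provide (2.3). By (2.6), a suitable $\varepsilon$ exists for every $c<w$, so the same argument gives the first assertion.

If $\lambda(g(x))\le\lambda(u)$, then A.3 gives $H(y,r)\le f(x)+\varphi(u,y,r)$. Taking the infimum over such $x$ yields

$$
H(y,r)\le W(u)+\varphi(u,y,r). \tag{2.7}
$$

Under the continuity hypothesis the last term tends to $0$ as $u\to0$. Hence $H(y,r)\le w$ for every $(y,r)\in T$, and $V_D\le w$. ∎

## 3. EXAMPLES OF MULTIPLIER FUNCTIONS AND PROGRAMS

Throughout this section $\lambda(u)=|u|$.

**EXAMPLE 1.** Let $h:\mathbb R_+\to\mathbb R_+$ be nondecreasing, with $h(0)=0$ and $h(t)>0$ for $t>0$, and put

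$$
\varphi(u,y,r)=\sum_{i=1}^m\bigl(y_i|u_i|+r\,h(|u_i|)\bigr). \tag{3.1}
$$

The augmenting term is of the valley type considered in [10]. Assumptions A.1 and A.3 are immediate. If $\|u\|\ge\varepsilon$, some $|u_i|$ is at least $\varepsilon/\sqrt m$, so for $r\ge s$

$$
\varphi(u,0,r)-\varphi(u,0,s)\ge(r-s)\,h(\varepsilon/\sqrt m). \tag{3.2}
$$

Thus U holds. This covers $h(t)=t^p$ for every $p>0$, as well as $h(t)=\ln(1+t)$. The cases $p\le1$ and the logarithm lie outside the theorem of [6] because they violate A.5 [6, Examples 3 and 7].

**EXAMPLE 2.** The function

$$
\varphi(u,y,r)=\sum_{i=1}^m y_i|u_i| \tag{3.3}
$$

satisfies A.1 and A.3 but neither (A.4.3) nor A.5 [6, Example 5]. It does satisfy U, since $\varphi(u,0,s)=0$ and $y=(t,\dots,t)$ gives $\varphi(u,y,r)\ge t\|u\|$. By Theorem 1, there is no gap when $f$ is bounded below on $S$ and (P) is stable of degree 0.

**EXAMPLE 3.** Let $m=1$ and

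$$
\varphi(0,y,r)=0,\qquad \varphi(u,y,r)=r\quad\text{for }u\ne0. \tag{3.4}
$$

This function satisfies A.1, A.3, all of A.4, and A.5 with $\Psi=0$. Take $S=\mathbb R$, $g(x)=x$, and

$$
f(0)=1,\qquad f(x)=0\quad\text{for }x\ne0. \tag{3.5}
$$

The boundedness condition holds, and $H(y,r)=\min\{1,r\}$, so $V_D=1$. But $W(u)=0$ for all $u\ne0$, so $w=0$.

The continuity hypothesis in Theorem 3 therefore cannot simply be omitted, and [6, Theorem 2] fails as stated. The step affected is (2.48) of [6], where $\varphi(u,0,r)$ is replaced by $\varphi(0,0,r)$. The strong duality theorem itself remains true, as Theorem 1 shows.

**EXAMPLE 4.** Neither condition on (P) can be removed from Theorem 1. Let $S=\mathbb R$, $g(x)=x$ and $\varphi(u,y,r)=ru^2$, which satisfies A.1, A.3 and U. For $f(x)=-x^4$ we have $W(u)=-u^4$, so (P) is stable of degree 0, yet $V_D=-\infty$ and $V_P=0$. For the function $f$ in (3.5) the boundedness condition holds, yet $V_D=0$ and $V_P=1$.
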